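# The Covering Number of Bofops in the Action Metric: Exact Order and Extremal Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for graph neural networks can be derived from a compact metric on graphs, and their rate is then set by the covering number. Amran, Gilat and Levie developed this approach for bounded fiber operators (bofops), which include both sparse and dense graphs, and asked for explicit bounds on the covering number. We answer their question for the action metric. The smallest radius at which $N$ balls cover the space of bofop-signals has exact order

$$(\log_2\log_2\log_2 N)^{3/4}\;2^{-\sqrt{2\log_2\log_2\log_2 N}}.$$

The lower bound is attained by finite simple graphs of maximum degree three without node features. It follows from an encoding theorem: essentially arbitrary sets of probability measures can be stored in the profiles of such graphs, at many orders at once, with only a constant-factor loss in small distances. The same expression is the exact worst-case generalization rate for functions that are Lipschitz in the action metric.

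## 1 Introduction

A graph neural network accepts inputs of every size and edge density, so a theory of its generalization needs a way to compare any two graphs. For dense graphs one can use the cut distance [15]. For graphs of arbitrary density, Amran, Gilat and Levie [1] use the *action metric* of Backhausz and Szegedy [2] on the space of *bounded fiber operators (bofops)*. They show that this space is compact and that message passing neural networks (MPNNs) are Lipschitz on it.

**Generalization through covering numbers.** Suppose the input space can be covered by far fewer than $N$ balls of radius $\varepsilon$. Then $N$ samples estimate the means of all 1-Lipschitz functions simultaneously, with error about $\varepsilon$. Compactness ensures that the error tends to zero, and the covering number determines how fast.

**Limitations of the known results.** The conclusion of [1] asks for explicit bounds on the covering number of bofops, in the action metric or in the coarser DIDM-mover's distance. We treat the action metric, for which we know of no earlier lower bound.

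This metric represents an operator by its *profiles*, which are sets of probability measures on cubes. Counting all such sets gives an upper bound, but one might expect this count to be very wasteful. All the measures in all the profiles come from a single linear operator, and half of their coordinates are obtained by applying that operator to the other half. For graphons and for planar graphs of degree at most three, the true count is indeed much smaller (Proposition 4.3).

**Our contribution.** We show that the count of all sets of measures is sharp up to a constant factor in the radius, already for graphs of maximum degree three.

1. We encode prescribed sets of measures in the profiles of these graphs (Theorem 3.3).
2. We determine the covering number of the profiles of order $k$, with constants independent of $k$ (Theorem 4.1).
3. We determine the covering number $\kappa(\varepsilon)$ in the action metric (Theorem 4.2). With binary logarithms and $t=\log(1/\varepsilon)$,
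$$\log\log\log\kappa(\varepsilon)=\tfrac12t^2+\tfrac32\,t\log t+O(t).$$
4. We deduce the best generalization rate that Lipschitz or Hölder continuity in the action metric can guarantee (Theorem 5.1).

### 1.1 Related Work

Action convergence extends the local-global convergence of bounded-degree graphs [9, 11]. The compactness arguments in [2, 11] use the compactness of the space of all closed sets of measures, and our upper bound is a quantitative form of them. The size of Wasserstein spaces was studied in [5, 7, 13]. Lemmas D.1 and D.2 adapt standard arguments from that literature while tracking the dimension. Levie [15] bounds the covering number of graphon-signals in cut distance. Le and Weber [14] study quotient sets, which are coarser than profiles, and show that they are nearly convex for large hyperfinite graphs but need not be for expanders.

The Boolean part of our construction comes from probabilistically checkable proofs of proximity [4, 10]. We use the long code [3], linearity testing and self-correction [6], Kalai's not-all-equal formula [12], and expander replacement [18]; see also [17, Chapter 7]. We add three ingredients:

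- an error bound for real values that is linear and independent of the precision;
- a realization in unlabeled graphs that can be checked from the law of $(v,Av)$ alone;
- a decoding argument whose loss is independent of the order of the profile.

## 2 Background

### 2.1 Basic Definitions

**Notation.** Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\mathbb D$ is the set of dyadic rationals in $[0,1)$. As in [1], $\mathbb R^n$ carries the $\ell_1$ metric and $W$ is the corresponding 1-Wasserstein distance. We write $d_H$ for the Hausdorff distance between sets of measures with respect to $W$. The joint law of functions $g_1,\dots,g_n$ on a probability space is $\mathrm D(g_1,\dots,g_n)$. Finite sets carry the uniform probability measure, and $\|\cdot\|_1$ is the $L^1$ norm for that measure. Unless stated otherwise, constants may depend on the parameters $d$ and $r$ below and on nothing else.

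**Bofop-signals.** A *bofop* on a standard probability space $\Omega$ is a self-adjoint, positivity-preserving operator $A$ with $\|A\|_{\infty\to\infty}<\infty$. For $d\ge0$ and $r>0$, the space $\mathcal{BF}_d^r$ consists of the pairs $(A,f)$ in which $A$ is a bofop of norm at most $r$ and $f:\Omega\to[-1,1]^d$ is measurable.

**Subcubic graphs.** A graph is *subcubic* if it is finite and simple with maximum degree at most three. It acts by its adjacency matrix, which corresponds to sum aggregation. We denote the subcubic graph-signals by $\mathcal{SC}_d\subset\mathcal{BF}_d^3$.

### 2.2 Profiles and the Action Metric

The *P-distribution* of test signals $v_1,\dots,v_k:\Omega\to[-1,1]$ is
$$\mathrm D(v_1,\dots,v_k,Av_1,\dots,Av_k,f).$$
The *$k$-profile* $\mathrm S_k(A,f)$ is the set of all these measures. We put
$$\Delta_k\big((A,f),(A',f')\big)=d_H\big(\mathrm S_k(A,f),\mathrm S_k(A',f')\big),\qquad d_M=\sum_{k\ge0}2^{-k}\Delta_k .$$
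The pseudometric $d_M$ is the *action metric*. For a pseudometric $\rho$ on $\mathcal X$, let $\kappa(\mathcal X,\rho,\varepsilon)$ be the least number of closed $\varepsilon$-balls that cover $\mathcal X$.

Multiplying both operators by $r/3$ changes each $\Delta_k$ by a factor between $\min(1,r/3)$ and $\max(1,r/3)$. Lower bounds for $\mathcal{SC}_d$ therefore transfer to every $\mathcal{BF}_d^r$.

## 3 Encoding Sets of Measures in Profiles

The difficulty in prescribing a profile is to keep unwanted measures out of it, since this is a statement about all test signals. We first solve this problem for a single signal.

### 3.1 Graphs With Prescribed Rigid Signals

We use one fixed local condition, $(v(x),Av(x))\in Z$. By choosing the graph, we make the solutions of this condition display any prescribed list of data. Moreover, the distance from any signal to a solution is at most a constant times its average violation.

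**Theorem 3.1 (Rigidity).** *There are absolute constants $C,\eta>0$, invertible affine maps $\Psi_1,\Psi_2$ of $\mathbb R^2$, and a compact set $Z=Z_0\cup Z_1\cup Z_2\subset\mathbb R^2$ such that the following holds. The three parts of $Z$ are at mutual distance at least $\eta$, and $Z_m=\Psi_m([0,1]^2)$ for $m=1,2$.*

*Let $I,X_1,X_2$ be nonempty finite sets, and let $a_i:X_1\sqcup X_2\to\mathbb D^2$, $i\in I$, be arbitrary maps. Then there are a subcubic graph with node set $V=V_0\sqcup V_1\sqcup V_2$ and adjacency matrix $A$, a map $\pi:V_1\sqcup V_2\to X_1\sqcup X_2$, and signals $v^i:V\to[-1,1]$ with these properties.*

1. *For $m=1,2$, we have $|V_m|\ge|V|/C$, and $\pi$ sends the uniform measure on $V_m$ to the uniform measure on $X_m$.*
2. *The pair $(v^i,Av^i)$ takes values in $Z_0$ on $V_0$, and equals $\Psi_m\circ a_i\circ\pi$ on $V_m$ for $m=1,2$.*
3. *Every $v:V\to[-1,1]$ satisfies*
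$$\min_{i\in I}\|v-v^i\|_1\le C\,\big\|\operatorname{dist}\big((v,Av),Z\big)\big\|_1 .$$

The proof occupies Appendices A and B. The linear dependence in property 3 matters: a square root there would change the leading constant in our lower bound.

### 3.2 The Encoding Theorem

**Definition 3.2 (Specification).** A *specification of depth $K$* consists of a nonempty finite set $X$, a map $f:X\to[-1,1]^d$, and, for each $k\in[K]$, a nonempty finite set $\Phi_k$ of maps $X\to\mathbb D^{2k}$. Its *target sets* are
$$T_k=\{\mathrm D(\phi,f):\phi\in\Phi_k\},\qquad k\in[K].$$

When $d=0$, the target sets can approximate any nonempty closed sets of probability measures on the cubes $[0,1]^{2k}$. No relation between different orders $k$ is required.

**Theorem 3.3 (Encoding).** *There is $c>0$, depending only on $d$, and an assignment of a subcubic graph-signal to every specification, with the following property. If $G,G'$ are assigned to two specifications of depth $K$, with target sets $T_k,T_k'$, then*
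$$\Delta_k(G,G')\ \ge\ c\,\min\big\{d_H(T_k,T_k'),\,K^{-2}\big\}\qquad\text{for every }k\in[K].$$

All $2k+d$ coordinates of a P-distribution are thus available for storage. The proof is in Appendix C.

## 4 Covering Numbers of Bofop-Signals

### 4.1 Profiles of a Given Order

**Theorem 4.1.** *Let $\mathcal X$ be $\mathcal{BF}_d^r$ or $\mathcal{SC}_d$. There are $c,C>0$ such that, for all $k\ge1$ and $0<\delta\le ck^{-2}$,*
$$\Big(\frac{ck}{\delta}\Big)^{2k+d}\le\log\log\kappa(\mathcal X,\Delta_k,\delta)\le\Big(\frac{Ck}{\delta}\Big)^{2k+d}.$$

For example, a single test signal already distinguishes $2^{2^{\Theta(\delta^{-2})}}$ featureless subcubic graphs at precision $\delta$.

### 4.2 The Action Metric

For large $N$, define
$$\varepsilon_N=(\log\log\log N)^{3/4}\,2^{-\sqrt{2\log\log\log N}} .$$

**Theorem 4.2.** *There are $c,C>0$ such that the following hold for all sufficiently large $N$.*

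1. *The space $\mathcal{BF}_d^r$ can be partitioned into at most $\sqrt N$ Borel sets of $d_M$-diameter at most $C\varepsilon_N$.*
2. *There are $2N$ subcubic graphs with zero signal whose pairwise $d_M$-distances are at least $c\varepsilon_N$.*

*Consequently, if $\mathcal X$ is $\mathcal{BF}_d^r$ or $\mathcal{SC}_d$ and $t=\log(1/\varepsilon)\to\infty$, then*
$$\log\log\log\kappa(\mathcal X,d_M,\varepsilon)=\tfrac12t^2+\tfrac32\,t\log t+O(t).$$

About $\sqrt t$ orders near $k=t/2$ contribute comparably to $d_M$. To obtain the exact order, the graphs in part 2 must differ at all of these orders. This is why Theorem 3.3 treats many orders in one graph. Theorems 4.1 and 4.2 are proved in Appendix D.

### 4.3 Hierarchy of Covering Numbers

**Proposition 4.3.** *Let $\mathcal X$ be the space of graphon-signals with scalar signals, or the space of planar graph-signals in $\mathcal{SC}_d$. Then*
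$$\log\log\log\kappa(\mathcal X,d_M,\varepsilon)=O\big(\log(1/\varepsilon)\big).$$

The proof is in Appendix E. Graphs of maximum degree two are planar, so degree three is the smallest possible in Theorem 4.2. At the other end, the proof of part 1 uses neither symmetry nor positivity. Up to a constant factor in the radius, subcubic graphs are therefore as hard to cover as all operators of bounded $\infty\to\infty$ norm.

## 5 Theoretical Applications

The generalization argument of [1] bounds the error uniformly over a Hölder class. For $0<\alpha\le1$, let $\mathcal F_\alpha$ be the class of functions $F:\mathcal{BF}_d^r\to[0,1]$ satisfying $|F(G)-F(G')|\le d_M(G,G')^\alpha$. For independent samples $G_1,\dots,G_N$ from a distribution $\nu$, put
$$\mathrm{gap}_N=\sup_{F\in\mathcal F_\alpha}\Big|\int F\,d\nu-\frac1N\sum_{j=1}^NF(G_j)\Big| .$$

**Theorem 5.1.** *There are $c,C>0$ such that the following hold for all sufficiently large $N$.*

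1. *Every Borel distribution $\nu$ on $\mathcal{BF}_d^r$ satisfies $\mathbb E\,\mathrm{gap}_N\le C\varepsilon_N^\alpha$.*
2. *There is a distribution $\nu$ on subcubic graphs, with edge weight $r/3$, for which $\mathrm{gap}_N\ge c\varepsilon_N^\alpha$ on every sample.*
3. *For this $\nu$ and any learning algorithm, there is $F\in\mathcal F_\alpha$ such that the predictor $\hat F$ learned from the noiseless examples $(G_j,F(G_j))$ satisfies $\mathbb E\int|\hat F-F|\,d\nu\ge c\varepsilon_N^\alpha$.*

The proof is in Appendix E. Combined with the Lipschitz continuity of MPNNs [1, Theorem 4.1], part 1 gives an explicit generalization rate. Parts 2 and 3 show that this continuity alone cannot give a better one, even for graphs of degree three.

## 6 Conclusion

We determined the covering number of bofop-signals in the action metric up to a constant factor in the radius. The extremal examples are subcubic graphs, whose profiles can store essentially arbitrary sets of measures. Restricting the degree therefore does not improve the rate, whereas restricting to graphons or to planar subcubic graphs does.

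**Limitations.** The lower bounds in Theorem 5.1 concern the whole Hölder class. A fixed MPNN architecture is a much smaller class and can generalize faster for other reasons. We do not address the DIDM-mover's distance. The expression $\varepsilon_N$ depends on the standard weights $2^{-k}$ in the action metric, although Theorems 3.3 and 4.1 do not.

## References

[1] O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.

[2] Á. Backhausz, B. Szegedy. Action convergence of operators and graphs. *Canad. J. Math.* 74, 2022.

[3] M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27, 1998.

[4] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36, 2006.

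[5] P. Berger, J. Bochi. On emergence and complexity of ergodic decompositions. *Adv. Math.* 390, 2021.

[6] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47, 1993.

[7] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields* 189, 2024.

[8] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.

[9] B. Bollobás, O. Riordan. Sparse graphs: metrics and random models. *Random Structures Algorithms* 39, 2011.

[10] I. Dinur, O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.* 36, 2006.

[11] H. Hatami, L. Lovász, B. Szegedy. Limits of locally–globally convergent graph sequences. *Geom. Funct. Anal.* 24, 2014.

[12] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. Appl. Math.* 29, 2002.

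[13] B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. *J. Topol. Anal.* 4, 2012.

[14] T. Le, M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069, 2026.

[15] R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023. arXiv:2305.15987.

[16] R. Lipton, R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.* 9, 1980.

[17] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[18] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

---

# Appendix

Appendix A builds a constraint system with prescribed solutions, and Appendix B turns it into a graph. In these two appendices all implied constants are absolute. Appendix C proves the encoding theorem, Appendix D counts, and Appendix E proves the remaining statements.

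## A Constraint Systems With Prescribed Solutions

### A.1 Two Known Tools

**Expanders [8].** There is $c_0>0$ such that, for every sufficiently large even $n$, some simple 3-regular graph on $n$ nodes has at least $c_0|S|$ edges leaving each node set $S$ with $|S|\le n/2$.

**The dictator test.** Let $I$ be a nonempty finite set and let $H=\{0,1\}^I$, with addition modulo 2. A *parity triple* is a triple $(\sigma,\sigma',\sigma+\sigma')\in H^3$. A *mixed triple* is a triple $(\sigma,\sigma',\sigma'')\in H^3$ with no index $i$ at which $\sigma_i=\sigma_i'=\sigma_i''$. In a uniformly random triple of either kind, each entry is uniform on $H$. We include the proof of the following standard fact [17, Section 7.1].

**Lemma A.1.** *Let $F:H\to\{0,1\}$. Let $p_1$ be the fraction of parity triples on which the values of $F$ have odd sum, and let $p_2$ be the fraction of mixed triples on which $F$ is constant. Then some $i\in I$ satisfies $\Pr_\sigma[F(\sigma)\ne\sigma_i]\le10(p_1+p_2)$.*

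*Proof.* We may assume $p_1+p_2<1/10$. Let $\hat\chi(J)$, $J\subset I$, be the Fourier coefficients of $\chi=(-1)^F$. Since $1-2p_1=\sum_J\hat\chi(J)^3$, some $J_0$ has $\hat\chi(J_0)\ge1-2p_1>0.8$.

Two entries of a random mixed triple have correlation $-1/3$ in each coordinate, independently over the coordinates. With $w=\sum_{|J|=1}\hat\chi(J)^2$, this gives
$$1-p_2=\tfrac34-\tfrac34\sum_J\big(-\tfrac13\big)^{|J|}\hat\chi(J)^2\le\tfrac79+\tfrac29w .$$
Thus $w>0.55$. Since $\hat\chi(J_0)^2>0.64$, Parseval's identity forces $J_0=\{i\}$ for some $i$. The probability in question is then $(1-\hat\chi(J_0))/2\le p_1$. ∎

### A.2 A Linear Error Bound

A *constraint* is a condition $\sum_j\alpha_jy_j\in B$ on one, two or three distinct real variables. Here the $\alpha_j$ are nonzero integers with $|\alpha_j|\le4$, and $\emptyset\ne B\subset\{0,1,2\}$. The *defect* of the constraint is $\operatorname{dist}(\sum_j\alpha_jy_j,B)$. A *system* is a finite list of constraints on a finite set $Y$ of variables. For $y\in\mathbb R^Y$, let $\operatorname{def}(y)$ be the sum of all defects, and let $|y|_1$ be the unnormalized $\ell_1$ norm.

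**Lemma A.2.** *Let $I,X$ be nonempty finite sets and let $a_i:X\to\mathbb D$ for $i\in I$. There is a system in which each variable occurs in one, two or three constraints, together with solutions $y^i\in[0,3]^Y$ and disjoint sets $O_x\subset Y$, $x\in X$, of equal size, such that:*

1. *each variable in $O_x$ has value $a_i(x)$ in $y^i$ and occurs in exactly one constraint, where its coefficient is $4$ and $B=\{0\}$;*
2. *$|Y|=O\big(\sum_x|O_x|\big)$;*
3. *$\min_i|y-y^i|_1=O(\operatorname{def}(y))$ for every $y\in\mathbb R^Y$.*

*Proof.* We first allow five occurrences per variable.

**Step 1: the system.** Choose $L\ge1$ and $\beta^{x,l},\gamma^{x,l}\in H$ such that
$$a_i(x)=\sum_{l=1}^L\big(2\beta_i^{x,l}+\gamma_i^{x,l}\big)4^{\,l-L-1}\qquad(i\in I,\ x\in X).$$
Below, every appearance of a symbol $[\sigma]$ denotes a new variable, called a *copy* of $\sigma\in H$. We form three blocks of constraints.

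- The first block contains $[\sigma]+[\sigma']+[\sigma'']\in\{0,2\}$ for each parity triple.
- The second block contains $[\sigma]+[\sigma']+[\sigma'']\in\{1,2\}$ for each mixed triple.
- The third block contains a complete binary tree of depth $L$ for each $(x,\sigma)\in X\times H$. Its root $o$ has a variable $h_o$ and the constraint $h_o\in\{0\}$. A node $w$ at depth $l\ge1$, with parent $w^-$, has variables $b_w,b_w',g_w,h_w$ and the constraints
$$\begin{aligned}
&b_w\in\{0,1\},&&b_w+[\sigma]+[\sigma+\beta^{x,l}]\in\{0,2\},\\
&b'_w\in\{0,1\},&&b'_w+[\sigma]+[\sigma+\gamma^{x,l}]\in\{0,2\},\\
&g_w-2b_w-b_w'\in\{0\},\qquad&&4h_w-h_{w^-}-g_w\in\{0\}.
\end{aligned}$$

Within each block, all elements of $H$ have the same number of copies. Repeat the blocks, with new variables, so that this number equals one large even integer $n$ in all three. Place an expander on the $3n$ copies of each $\sigma$, and require that adjacent copies have difference in $\{0\}$. Finally, require every copy to lie in $\{0,1\}$. Each copy now occurs five times, and every other variable occurs at most three times.

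In $y^i$, give each copy of $\sigma$ the value $\sigma_i$, and set $b_w=\beta_i^{x,l}$ and $b'_w=\gamma_i^{x,l}$. The linear equations then determine the remaining variables. The result is a solution with values in $[0,3]$, and $h_w=a_i(x)$ at each leaf of a tree associated with $x$. Let $O_x$ consist of these leaf variables. Property 1 holds.

The third block has $n|H|$ copies, four for each non-root tree node. At least half of the non-root nodes are leaves. Since $|Y|=O(n|H|)$, property 2 follows.

**Step 2: the copies select one solution.** Let $y\in\mathbb R^Y$ and $E=\operatorname{def}(y)$. Rounding all copies to $\{0,1\}$ changes them by at most $E$ in total. After rounding, $O(E)$ expander edges have unequal endpoints. Let $F(\sigma)$ be a majority value among the rounded copies of $\sigma$. By expansion, $O(E)$ rounded copies differ from their majority value. Hence replacing each original copy of $\sigma$ by $F(\sigma)$ changes $y$ by $O(E)$ in $\ell_1$.

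Each copy lies in at most one constraint of the first two blocks, and any such constraint violated by $F$ has defect at least $1$ after the replacement. So $F$ violates $O(E)$ of them. Each of these blocks has $n|H|/3$ constraints, which gives $p_1+p_2=O(E/(n|H|))$.

Take $i$ from Lemma A.1. Call the absolute difference between the values of a variable in $y$ and in $y^i$ its *error*. The total error of the copies is at most
$$O(E)+3n|H|\cdot10(p_1+p_2)=O(E).$$

**Step 3: errors contract along the trees.** Let $\bar b$ be a point of $\{0,1\}$ nearest to $b_w$. If $\bar b\neq\beta_i^{x,l}$, then $\bar b+\sigma_i+(\sigma+\beta^{x,l})_i$ is odd, so its distance from $\{0,2\}$ is $1$. In either case, the error of $b_w$ is at most twice the defect of $b_w\in\{0,1\}$, plus the defect of its parity constraint, plus the errors of the two copies in that constraint. The same holds for $b_w'$. Thus the variables $b_w,b'_w$ have total error $O(E)$, and so do the variables $g_w$.

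Let $e_w$ be the error of $h_w$. At a root, $e_w$ is a defect. At any other node, $4e_w$ is at most $e_{w^-}$ plus the error of $g_w$ plus one defect. Each node has at most two children, so summing over all trees gives
$$4\sum_we_w\le2\sum_we_w+O(E).$$
Therefore $\sum_we_w=O(E)$, with a constant independent of $L$. This proves property 3.

**Step 4: three occurrences.** Replace each copy by five variables, joined in a path by equality constraints, and give one of the five old occurrences to each. Extend $y^i$ to be constant on the paths. Given an assignment of the new system with defect $E$, make it constant on each path by using the first value of that path. This changes the assignment, and hence its defect, by $O(E)$. The result is an assignment of the old system, so property 3 carries over. Properties 1 and 2 are preserved. ∎

## B Proof of the Rigidity Theorem

### B.1 The Graph

Repeat all points of $X_1$ equally often, and likewise those of $X_2$, so that $|X_1|=|X_2|$. Apply Lemma A.2 to the set $(X_1\sqcup X_2)\times\{1,2\}$, assigning to $(x,j)$ the $j$-th coordinate of $a_i(x)$. We build the graph as follows.

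- Create a node for each variable and each constraint.
- Whenever a variable occurs in a constraint, join their nodes by a path with two new interior nodes, called *ports*. The *first port* is adjacent to the variable and the *second port* to the constraint.
- For each $x$, add a perfect matching between $O_{(x,1)}$ and $O_{(x,2)}$.

For $m=1,2$, put $V_m=\bigcup_{x\in X_m}O_{(x,1)}$, and let $\pi=x$ on $O_{(x,1)}$. All other nodes, including those added below, belong to $V_0$.

Each node $x$ receives a *type* $\theta(x)$. A variable in $V_m$ has type $(\mathrm{var},m)$, where $m\in\{0,1,2\}$. A constraint with right-hand side $B$ has type $(\mathrm{con},B)$. If such a variable has coefficient $\alpha$ in such a constraint, the two ports between them have types $(1,m,\alpha,B)$ and $(2,m,\alpha,B)$.

Fix, once and for all, a different integer $\ell\ge2$ for each possible port type, called its *length*. Attach to each port a pendant path with $\ell$ new nodes, called its *tail*. The $j$-th node of a tail, counted from the leaf, has type $(\mathrm{tail},j)$.

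The graph is subcubic and has $O(|Y|)$ nodes. Each of $V_1,V_2$ contains a quarter of the variables in the sets $O_{(x,j)}$. This gives property 1 of Theorem 3.1.

### B.2 Types Can Be Recognized Locally

Given a labeling of nodes by types, the *star* of a node is the pair consisting of its label and the multiset of its neighbors' labels. A star is *admissible* if it occurs, with the true types, in some graph produced by the construction above. The numbers of types and of admissible stars are absolute constants.

**Lemma B.1.** *There is an absolute constant $R$ with the following property. If a labeling $\hat\theta$ has admissible stars at all nodes within distance $R$ of $x$, then $\hat\theta(x)=\theta(x)$.*

*Proof.* The true types have the following properties. Each is expressed in terms of stars, so it also holds for $\hat\theta$ near $x$.

- (a) Ports have degree three, and nodes of type $(\mathrm{tail},j)$ with $j\ge2$ have degree two.
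- (b) A leaf whose neighbor is not a port has type $(\mathrm{tail},1)$.
- (c) A node of type $(\mathrm{tail},j)$ has one neighbor of type $(\mathrm{tail},j-1)$ if $j>1$. Its one remaining neighbor either has type $(\mathrm{tail},j+1)$ or is a port of length $j$.
- (d) The type of a port determines the multiset of its neighbors' types.

Consider a true tail $x_1,\dots,x_\ell$ attached to a port $x_{\ell+1}$. Since $x_2$ has degree two, (a) and (b) give $\hat\theta(x_1)=(\mathrm{tail},1)$. By (c), (a) and induction, $\hat\theta(x_j)=(\mathrm{tail},j)$ for $j\le\ell$, and $\hat\theta(x_{\ell+1})$ is the port type of length $\ell$. So tails and ports are labeled correctly.

Any other node is adjacent to a port whose two remaining neighbors are a tail node and a port. By (d), that node is labeled correctly too. The argument uses only nodes at bounded distance, because the tail lengths are bounded. ∎

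### B.3 The Local Condition

For each type $\theta$, let $\mathcal R_\theta$ be the set of pairs $(z,w)\in[-12,12]\times[-36,36]$ that satisfy the following rule. Here $z$ stands for the value at a node and $w$ for the sum over its neighbors.

| Type | Rule |
|---|---|
| $(\mathrm{tail},j)$ | $z=0$ |
| $(\mathrm{con},B)$ | $z=0$ and $w\in B$ |
| $(1,m,\alpha,B)$ | $w=(1+\alpha)z$ |
| $(2,m,\alpha,B)$ | $z=\alpha w$ |
| $(\mathrm{var},0)$ | no condition |
| $(\mathrm{var},m)$, $m=1,2$ | $(z,w-z)\in[0,1]^2$ |

Define $z^i:V\to[-12,12]$ as follows. It equals $y^i$ on variables and $0$ on constraints and tails. At a first port it equals the value of the corresponding variable, and at a second port it equals $\alpha$ times that value. Then $(z^i(x),Az^i(x))\in\mathcal R_{\theta(x)}$ at every node.

Enumerate the types as $\theta_1,\dots,\theta_T$, and put $\lambda(\theta_j)=4^{-j}$ and $\eta=4^{-T}/100$. Extend $\lambda$ additively to multisets. By uniqueness of base-4 expansions, different multisets of at most three types have values at least $100\eta$ apart. Define
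$$Z=\big\{(\lambda(\theta)+\eta z,\ \lambda(M)+\eta w):\ (\theta,M)\text{ admissible},\ (z,w)\in\mathcal R_\theta\big\},\qquad v^i=\lambda\circ\theta+\eta z^i .$$

For $m=1,2$, let $Z_m$ be the part of $Z$ with $\theta=(\mathrm{var},m)$, and let $Z_0$ be the rest. By Lemma A.2(1), the type $(\mathrm{var},m)$ has exactly one admissible multiset $M_m$. Hence $Z_m=\Psi_m([0,1]^2)$, where
$$\Psi_m(a,a')=\big(\lambda(\mathrm{var},m)+\eta a,\ \lambda(M_m)+\eta(a+a')\big).$$
The three parts are at least $76\eta$ apart in the first coordinate. The signals $v^i$ take values in $[-1,1]$ and satisfy property 2 of Theorem 3.1.

### B.4 The Error Bound

Let $v:V\to[-1,1]$. Put $e(x)=\operatorname{dist}((v(x),Av(x)),Z)$ and $E=\sum_xe(x)$. Call $x$ *good* if $e(x)<\eta$. At a good node, a nearest point of $Z$ provides an admissible star $(\hat\theta(x),M(x))$ with
$$|v(x)-\lambda(\hat\theta(x))|<13\eta,\qquad|Av(x)-\lambda(M(x))|<37\eta .$$
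If $x$ and its neighbors are good, then
$$\Big|\lambda(M(x))-\sum_{x'\sim x}\lambda(\hat\theta(x'))\Big|<37\eta+39\eta<100\eta .$$
In that case $M(x)$ is the multiset of the labels $\hat\theta(x')$, so the star of $x$ under $\hat\theta$ is admissible.

Call $x$ *safe* if all nodes within distance $R+2$ of it are good. At most $E/\eta$ nodes are not good, so $O(E)$ nodes are not safe. By Lemma B.1, $(\hat\theta(x),M(x))$ is the true star at every safe node.

Set $z=(v-\lambda\circ\theta)/\eta$, using the true types, and let
$$\xi(x)=\operatorname{dist}\big((z(x),Az(x)),\mathcal R_{\theta(x)}\big).$$
At safe nodes, $\xi(x)\le e(x)/\eta$. At all nodes, $\xi(x)=O(1)$, because $|z|\le2/\eta$. Hence $\sum_x\xi(x)=O(E)$.

Consider a variable node $x$ that is joined to a constraint through ports $p$ and $q$, with coefficient $\alpha$. Write $\approx$ for equality up to a constant times the sum of $\xi$ over the two ports and their neighbors. The values of $z$ at the constraint and at the two adjacent tail nodes are $\approx0$. The rules at $q$ and $p$ therefore give
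$$z(q)\approx\alpha z(p),\qquad z(x)+z(q)\approx(1+\alpha)z(p).$$
It follows that
$$z(p)\approx z(x),\qquad z(q)\approx\alpha z(x).\tag{B.1}$$
Each node is involved in at most three such paths, so the errors in (B.1) sum to $O(E)$.

The rules at the constraint nodes now give $\operatorname{def}(z|_Y)=O(E)$. By Lemma A.2, some $i$ satisfies $\big|z|_Y-y^i\big|_1=O(E)$. Using (B.1) at the ports, and the rule $z=0$ at tails and constraints, we obtain $|z-z^i|_1=O(E)$. Multiplying by $\eta/|V|$ gives property 3 and completes the proof of Theorem 3.1. ∎

## C Proof of the Encoding Theorem

### C.1 The Graph of a Specification

Write each $\phi\in\Phi_k$ as $(\phi_1,\dots,\phi_k)$ with $\phi_j:X\to\mathbb D^2$. Each component $\phi_j$ will be one rigid signal. An auxiliary set $X_2$ will record which map and which position that signal belongs to.

Choose numbers $\zeta(k,j)\in\mathbb D$, for $1\le j\le k\le K$, that depend only on $K$ and are pairwise at least $1/(2K^2)$ apart. Let $\Phi=\bigsqcup_k\Phi_k$ and
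$$I=\{(k,\phi,j):k\in[K],\ \phi\in\Phi_k,\ j\in[k]\},\qquad X_1=X,\qquad X_2=\{0,1\}^\Phi .$$
For $i=(k,\phi,j)$, define
$$a_i(x)=\phi_j(x)\quad(x\in X_1),\qquad a_i(\omega)=\big(\omega_\phi/2,\ \zeta(k,j)\big)\quad(\omega\in X_2).$$
Let $G$ be the graph from Theorem 3.1, with the signal $f\circ\pi$ on $V_1$ and zero elsewhere.

For $\mathbf i=(i_1,\dots,i_k)\in I^k$, let $\mu_{\mathbf i}\in\mathrm S_k(G)$ be the P-distribution of $v^{i_1},\dots,v^{i_k}$. For $m=1,2$, let $\rho_{\mathbf i,m}$ be the law of $(a_{i_1},\dots,a_{i_k},f)$ on $X_m$, where $f=0$ on $X_2$. Primes refer to the second specification. We order the coordinates of a P-distribution as the $k$ pairs $(v_j,Av_j)$, followed by the signal.

### C.2 Decoding

**Lemma C.1.** *For $m=1,2$ and any tuples $\mathbf i,\mathbf i'$ of the same length $k\ge1$,*
$$W(\rho_{\mathbf i,m},\rho'_{\mathbf i',m})\le C_d\,W(\mu_{\mathbf i},\mu'_{\mathbf i'}),$$
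*where $C_d$ depends only on $d$.*

*Proof.* Both P-distributions are supported on the three sets $Z_l^k\times[-1,1]^d$, $l=0,1,2$. These sets are at mutual distance at least $\eta k$.

Let $g$ be 1-Lipschitz on $[0,1]^{2k}\times[-1,1]^d$, normalized so that $\int g\,d\rho'_{\mathbf i',m}=0$. Then $|g|\le2k+2d$. Define $\tilde g=g\circ(\Psi_m^{-1},\dots,\Psi_m^{-1},\mathrm{id})$ on the set with $l=m$, and $\tilde g=0$ on the other two. On their union, $\tilde g$ has Lipschitz constant at most
$$\max\Big\{1,\ \operatorname{Lip}(\Psi_m^{-1}),\ \frac{2k+2d}{\eta k}\Big\},$$
which is bounded independently of $k$. Moreover,
$$\int\tilde g\,d\mu_{\mathbf i}-\int\tilde g\,d\mu'_{\mathbf i'}=\frac{|V_m|}{|V|}\int g\,d\rho_{\mathbf i,m}.$$
The lemma follows from $|V_m|\ge|V|/C$ and Kantorovich–Rubinstein duality. ∎

### C.3 Proof of Theorem 3.3

Fix $k\in[K]$ and put $w=\Delta_k(G,G')$. Take $\phi\in\Phi_k$ and let $\mathbf i=((k,\phi,j))_{j\in[k]}$. The profiles of a finite graph are compact. So there are test signals $v_1,\dots,v_k$ on $G'$ whose P-distribution $\nu$ satisfies $W(\mu_{\mathbf i},\nu)\le w$.

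The sum of the distances from the $k$ coordinate pairs to $Z$ is a 1-Lipschitz function that vanishes on the support of $\mu_{\mathbf i}$. Thus
$$\sum_{j=1}^k\big\|\operatorname{dist}\big((v_j,A'v_j),Z\big)\big\|_1\le w .$$
Theorem 3.1(3) gives a tuple $\mathbf i'$ with $\sum_j\|v_j-(v')^{i'_j}\|_1\le Cw$. Since $\|A'\|_{1\to1}\le3$, we get $W(\nu,\mu'_{\mathbf i'})\le4Cw$. By Lemma C.1, there is $C_1$, depending only on $d$, such that
$$W(\rho_{\mathbf i,m},\rho'_{\mathbf i',m})\le C_1w\qquad(m=1,2).\tag{C.1}$$

Set $c=1/(4C_1)$. If $w\ge cK^{-2}$, there is nothing to prove, so assume $C_1w<1/(4K^2)$. Write $i'_j=(k_j,\phi^{(j)},l_j)$. We draw two conclusions from (C.1) with $m=2$.

- The second coordinate of the $j$-th pair is the constant $\zeta(k,j)$ under $\rho_{\mathbf i,2}$, and the constant $\zeta(k_j,l_j)$ under $\rho'_{\mathbf i',2}$. The spacing of these constants forces $(k_j,l_j)=(k,j)$.
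- The first coordinates of pairs $1$ and $j$ agree under $\rho_{\mathbf i,2}$. If $\phi^{(j)}\ne\phi^{(1)}$, their absolute difference would have mean $1/4$ under $\rho'_{\mathbf i',2}$, contradicting (C.1). So all $\phi^{(j)}$ equal a single $\phi'\in\Phi_k'$.

With $m=1$, (C.1) now reads $W(\mathrm D(\phi,f),\mathrm D(\phi',f'))\le C_1w$. Since $\phi$ was arbitrary and the two specifications can be exchanged, $d_H(T_k,T_k')\le C_1w$. ∎

## D Covering and Packing

### D.1 Measures on a Cube

**Lemma D.1.** *Let $n=2k+d\ge1$ and $\bar r=\max(1,r)$, and let $g\ge1$ be an integer. Then $\mathcal{BF}_d^r$ can be partitioned into at most $2^{4^{g^n}}$ Borel sets of $\Delta_k$-diameter at most $2(n+2)\bar r/g$.*

*Proof.* All P-distributions are supported on $[-\bar r,\bar r]^n$. Divide this cube into $q=g^n$ equal cubes. Moving the mass of a measure to their centers costs at most $n\bar r/g$.

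Order the centers along a Hamiltonian path of the grid, whose steps have length $2\bar r/g$. Round the cumulative masses along the path down to multiples of $1/q$. This moves mass at most $1/q$ across each step, at total cost at most $2\bar r/g$.

The resulting measures form a net of radius $(n+2)\bar r/g$ with at most $\binom{2q-1}{q}\le4^q$ points. Classify bofop-signals by the set of net points within this radius of their $k$-profile. Two profiles in one class are within twice the radius of each other. The classes are Borel because the distance from a fixed measure to the profile is $d_M$-continuous. ∎

**Lemma D.2.** *There is $c_1>0$, depending only on $d$, with the following property. For all $k\ge1$ and $0<\delta\le c_1$, there are a finite set $X$, a map $f:X\to[-1,1]^d$, and at least $2^{(c_1k/\delta)^{2k+d}}$ maps $\phi:X\to\mathbb D^{2k}$ whose laws $\mathrm D(\phi,f)$ are pairwise at distance at least $\delta$.*

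*Proof.* Let $P$ be a maximal $4\delta$-separated subset of $\mathbb D^{2k}$. The closed $4\delta$-balls around its points cover $[0,1]^{2k}$, and each has volume $(8\delta)^{2k}/(2k)!$. Hence $|P|\ge(k/(4e\delta))^{2k}$. Let $Q\subset[-1,1]^d$ be a $4\delta$-separated grid with at least $(2\delta)^{-d}$ points.

Form $b=\lfloor|P|/2\rfloor$ disjoint pairs $\{p_l^0,p_l^1\}$ in $P$. Put $X=[b]\times Q$ and $f(l,q)=q$. Each word $\omega\in\{0,1\}^X$ defines a map $\phi_\omega(l,q)=p_l^{\omega(l,q)}$.

By Hoeffding's inequality, a Hamming ball of radius $|X|/4$ contains at most an $e^{-|X|/8}$ fraction of all words. A greedy choice therefore gives at least $2^{|X|/8}$ words that pairwise differ in at least a quarter of their positions. For two such words, at least a quarter of the mass of one law lies at distance at least $4\delta$ from the support of the other. The laws are thus at least $\delta$ apart.

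Finally, for small enough $c_1$,
$$\frac{|X|}8\ge\frac1{24}\Big(\frac{k}{4e\delta}\Big)^{2k}(2\delta)^{-d}\ge\Big(\frac{c_1k}{\delta}\Big)^{2k+d},$$
where the last step uses $k^d\le2^{dk}$. ∎

### D.2 Proof of Theorem 4.1

For the upper bound, apply Lemma D.1 with $g=\lceil2(n+2)\bar r/\delta\rceil$. It gives $\log\log\kappa\le2g^n\le(Ck/\delta)^n$.

For the lower bound, apply Lemma D.2 at separation $\delta'=C_2\delta$, where $C_2$ is a large constant. If $c$ is small enough, then $\delta'\le\min(c_1,k^{-2})$ and the lemma provides $M\ge4$ maps. Each nonempty subset of these maps defines a specification of depth $k$: take the subset as $\Phi_k$, and let $\Phi_l$ contain only the zero map for $l<k$.

Different subsets give target sets at Hausdorff distance at least $\delta'$. By Theorem 3.3 and the choice of $C_2$, we obtain $2^M-1$ elements of $\mathcal X$ at pairwise $\Delta_k$-distance greater than $2\delta$. Therefore
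$$\log\log\kappa\ge\log(M-1)\ge\tfrac12\Big(\frac{c_1k}{C_2\delta}\Big)^{2k+d}.$$
Decreasing $c$ gives the stated bound. ∎

### D.3 Proof of Theorem 4.2

Put $u=\log\log\log N$ and $s=\sqrt{2u}$. Then $2^{2^u}=\log N$, and $\varepsilon_N$ is a constant multiple of $s^{3/2}2^{-s}$. Both bounds use the identity
$$x+\frac{u}{2x}=s+\frac{(x-s/2)^2}{x}\qquad(x>0).\tag{D.1}$$

**Part 1.** Write $n_k=2k+d$. For each $k\le2s$ with $n_k\ge1$, apply Lemma D.1 with
$$g_k=\big\lfloor2^{(u-2)/n_k}\big\rfloor\ge\tfrac18\,2^{u/n_k}.$$
If $n_k=0$, then $\Delta_k=0$ and we omit that term. Since $4^{g_k^{n_k}}\le\sqrt{\log N}$, the common refinement of these partitions has at most $2^{(2s+1)\sqrt{\log N}}\le\sqrt N$ classes.

We always have $\Delta_k\le2\bar rn_k$, so the orders $k>2s$ contribute $O(s2^{-2s})$ to $d_M$. For $k\le2s$, use (D.1) with $x=k+d/2$, which is at most $3s$ for large $N$. Within one class, these orders contribute at most
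$$O(s)\sum_{k\le2s}2^{-k-u/n_k}\le O(s2^{-s})\sum_{k\in\mathbb Z}2^{-(k+d/2-s/2)^2/(3s)}=O\big(s^{3/2}2^{-s}\big).$$

**Part 2.** Adding a zero signal does not change any distance, so we take $d=0$. Let $K=\lceil s\rceil$, and let $J$ be the set of integers $k$ with $|k-s/2|\le\sqrt s$. For $k\in J$, put
$$\delta_k=c_1k\,2^{-(u+1)/(2k)} .$$
For large $N$, we have $J\subset[K]$ and $\delta_k=2^{-s/2+O(\sqrt s)}\le\min(c_1,K^{-2})$.

For each $k\in J$, Lemma D.2 provides at least $2^{2^{u+1}}=(\log N)^2$ maps with $\delta_k$-separated laws. Taking the product of their domains over $k\in J$, we may assume that all these maps are defined on one set $X$. For each $k\in J$, choose $2N$ distinct nonempty subsets $\Phi_k^1,\dots,\Phi_k^{2N}$ of the corresponding maps. This is possible because $2^{(\log N)^2}-1\ge2N$. For $k\in[K]\setminus J$, let each $\Phi_k^j$ contain only the zero map.

Let $G^j$ be the graph assigned to the specification $(\Phi_k^j)_{k\in[K]}$. For $j\ne j'$, Theorem 3.3 gives $\Delta_k(G^j,G^{j'})\ge c\delta_k$ for every $k\in J$. For these $k$ and large $N$, we have $k\ge s/3$, so (D.1) gives $k+u/(2k)\le s+3$. Since $|J|\ge\sqrt s$,
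$$d_M(G^j,G^{j'})\ge c\sum_{k\in J}2^{-k}\delta_k\ge c\,c_1\sqrt s\cdot\frac s3\cdot2^{-s-4}.$$
The right-hand side is a constant multiple of $\varepsilon_N$.

**The covering number.** Let $N=\kappa(\mathcal X,d_M,\varepsilon)$. By parts 1 and 2, $N$ is finite and tends to infinity as $\varepsilon\to0$. Part 1 implies $\varepsilon<C\varepsilon_N$, since otherwise $\sqrt N$ balls would suffice. Part 2, after rescaling by $r/3$ if needed, implies $\varepsilon\ge c'\varepsilon_N$, since one of the $N$ balls contains two of the $2N$ graphs. Thus $t=s-\frac32\log s+O(1)$, and so $s=t+\frac32\log t+O(1)$. Substituting into $u=s^2/2$ completes the proof. ∎

## E Smaller Classes and Generalization

### E.1 Proof of Proposition 4.3

**Graphons.** Using the same test signals for two graphon-signals $(U,f)$ and $(U',f')$ gives
$$\Delta_k\le k\|U-U'\|_{\infty\to1}+\|f-f'\|_1\le4k\|U-U'\|_\square+2\|f-f'\|_\square .$$
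Profiles are invariant under measure-preserving bijections, so $d_M$ is at most eight times the graphon-signal cut distance. By [15, Theorem 3.6], the space of graphon-signals is covered by $2^{2^{O(\varepsilon^{-2})}}$ balls of radius $\varepsilon$ in cut distance. The claim follows.

**Planar graphs.** By [16], one can delete at most $\varepsilon n$ edges from a planar subcubic graph on $n$ nodes so that every component has at most $b=O(\varepsilon^{-2})$ nodes. Do this, and round the signal to a grid of mesh $\varepsilon$. The new graph-signal is within $O((k+1)\varepsilon)$ of the old one in $\Delta_k$, and hence within $O(\varepsilon)$ in $d_M$. The orders $k>K:=\lceil2\log(1/\varepsilon)\rceil$ contribute $O(\varepsilon)$ to any distance.

Call a component *decorated* if it also carries at most $K$ grid-valued test signals. There are at most $T=2^{\operatorname{poly}(1/\varepsilon)}$ isomorphism classes of components, decorated or not. Put $n_0=\lceil bT/\varepsilon\rceil$. At most $(n_0+1)^T$ of the modified graph-signals have at most $n_0$ nodes. For each larger one, record the fraction of nodes in each undecorated class to precision $\varepsilon/T$. There are at most $(T/\varepsilon+1)^T$ records.

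Suppose two large graphs have the same record, and take $k\le K$ test signals on the first. Round them to the grid. In the second graph, divide the components of each class among the decorations in the same proportions, rounding each count by less than one. Decorate classes absent from the first graph arbitrarily. The node fractions of the decorated classes then differ by at most $\varepsilon+bT/n_0\le2\varepsilon$ in $\ell_1$.

A P-distribution is the mixture, with these fractions as weights, of measures determined by the decorated classes. Hence $\Delta_k=O((k+1)\varepsilon)$ for $k\le K$. Altogether, $2^{2^{\operatorname{poly}(1/\varepsilon)}}$ balls of radius $O(\varepsilon)$ suffice. ∎

### E.2 Proof of Theorem 5.1

**Part 1.** Let $B_1,\dots,B_q$, with $q\le\sqrt N$, be the partition from Theorem 4.2, and let $\nu_N$ be the empirical measure. Every $F\in\mathcal F_\alpha$ is uniformly within $(C\varepsilon_N)^\alpha$ of a $[0,1]$-valued function that is constant on each $B_j$. Therefore
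$$\mathrm{gap}_N\le2(C\varepsilon_N)^\alpha+\sum_j|\nu_N(B_j)-\nu(B_j)| .$$
The expectation of the sum is at most
$$\sum_j\sqrt{\nu(B_j)/N}\le\sqrt{q/N}\le N^{-1/4}=o(\varepsilon_N).$$

**Part 2.** Let $\nu$ be uniform on the $2N$ graphs from Theorem 4.2, rescaled by $r/3$. They are pairwise at least $\gamma=c'\varepsilon_N\le1$ apart. For a subset $S$ of these graphs, define
$$F_S(G)=\min\{\gamma,\operatorname{dist}(G,S)\}^\alpha,\qquad F_\emptyset=\gamma^\alpha .$$
This function lies in $\mathcal F_\alpha$. It vanishes on $S$ and equals $\gamma^\alpha$ on the other graphs in the support of $\nu$. Taking $S$ to be the set of sampled graphs gives $\mathrm{gap}_N\ge\gamma^\alpha/2$.

**Part 3.** Choose $S$ uniformly among all subsets of the $2N$ graphs. A test graph drawn from $\nu$ lies outside the sample with probability at least $1/2$. In that case its label under $F_S$ is uniform on $\{0,\gamma^\alpha\}$ and independent of the observed labels. The expected absolute error of any algorithm, averaged over $S$, is thus at least $\gamma^\alpha/4$. Some fixed $S$ gives at least this error. ∎
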